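# Trading Simulators for Rounds in Monte Carlo Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** Monte Carlo Value Iteration (MCVI) evaluates policy graphs by rollouts. For effective horizon $H$, about $H^2$ of its simulator steps must run one after another. We ask how far parallel simulators can shorten this chain. We assume finite action and observation spaces, a simulator that can start in any of $n$ states, and samplers for a set of beliefs that is approximately closed under optimal actions. For every integer $r\ge1$, we give a variant of MCVI with the same coverage error that runs in $\tilde O(H^{1+1/r})$ rounds on $n^{1-1/r}$ simulators. We also prove that, in the worst case, no planner with fewer than $n^{1-1/(r+1)}$ simulators is faster by more than a logarithmic factor, provided that $H$ is at least a large multiple of the logarithm of the number of simulators. Both simulator counts omit factors polynomial in the other parameters. The optimal exponent of $H$ is therefore a staircase, and its first step is MCVI itself.

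## 1 Introduction

Planning under uncertainty spends much of its time in simulation. On parallel hardware, the running time depends on the longest chain of simulator calls in which each call needs the result of the one before.

Bai, Hsu, Lee, and Ngo [2] introduced MCVI to solve partially observable Markov decision processes (POMDPs) without a grid over the state space. MCVI keeps a policy graph and simulates it whenever a value is needed. Its authors propose two ways to lower the cost: running simulations in parallel, and sharing simulations among similar states.

The simulations within a backup are indeed independent. However, a rollout in one sweep of backups begins with actions chosen in the previous sweep. About $H$ sweeps, each with rollouts of about $H$ steps, give a chain of length $H^2$. At the other extreme, a grid model with $n$ states can be sampled in a single round, if there are enough simulators for every state.

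*What can be achieved between these extremes?* We answer this question up to a logarithmic factor. Suppose that the planner has samplers for beliefs that approximately cover the successors of optimal actions, and that it may call the simulator at any state. Suppose also that $H$ and the other parameters are $n^{o(1)}$, with $H\gg\log n$. The worst-case number of rounds on $n^\beta$ simulators is then as follows.

| Exponent $\beta$ | Rounds, up to logarithms |
|---|---|
| $0<\beta<1/2$ | $H^2$ |
| $1/2<\beta<2/3$ | $H^{3/2}$ |
| $2/3<\beta<3/4$ | $H^{4/3}$ |
| $1-\frac1r<\beta<1-\frac1{r+1}$ | $H^{1+1/r}$ |

Below $\sqrt n$ simulators, MCVI is essentially optimal. The same holds for general continuous state spaces, which contain instances with arbitrarily large $n$. Above $\sqrt n$, sharing simulations makes a faster algorithm possible.

Our algorithm ends its rollouts early, at sparse tables of unbiased value estimates. The entries can be very large, and the tables are accurate only on certain beliefs. We control both effects by optimizing a concave surrogate of the value. The lower bound shows that a planner can splice only a bounded number of simulated pieces into one trajectory, and that each piece costs time.

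Section 2 gives the model and related work. Section 3 presents the algorithm, and Section 4 proves the lower bound. Section 5 lists open questions.

## 2 Background

### 2.1 Preliminaries

A POMDP has states $S$, finite sets $A$ of actions and $O$ of observations, a reward function $R$, and a discount factor $\gamma$. Let $H=1/(1-\gamma)$. We scale rewards to $[0,1-\gamma]$, so that all values lie in $[0,1]$. Unless stated otherwise, $S$ has $n$ elements, which can be regarded as grid cells.

The belief that follows $b$, action $a$, and observation $o$ is $\tau(b,a,o)$. We write $\langle b,\alpha\rangle$ for the mean of a function $\alpha$ under $b$. The optimal value function is a supremum of such means with $0\le\alpha\le1$, so

$$|V^*(b)-V^*(b')|\le\tfrac12\|b-b'\|_1. \tag{1}$$

A *policy graph* $G$ has an action at each node and one outgoing edge per observation. The value at $b$ of its best starting node is $V_G(b)$.

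A finite set $B$ of beliefs is a *$\delta$-cover* if it contains the initial belief $b_0$ and every $b\in B$ has an optimal action whose successors $\tau(b,a,o)$ all lie within $L_1$ distance $\delta$ of $B$. As in [11], only optimal actions need to be covered. A set that contains $b_0$ and covers the whole belief space, as in [2, Theorem 2], is a special case. In our units, the coverage error in that theorem is $H\delta$.

A *call* either draws a state from some $b\in B$, or takes any pair $(s,a)$ and returns the reward, a next state, and an observation. A planner with $W$ simulators makes at most $W$ calls per *round*, chosen using the results of earlier rounds. It outputs a policy graph with a starting node. We do not charge for computation between rounds.

### 2.2 Related Work

MCVI and policy search by dynamic programming [1] both place full rollouts inside a backward recursion, so both need about $H^2$ rounds. Trajectory trees [14] need about $H$ rounds but exponentially many simulators. GPU planners improve throughput substantially [6, 17]. Graph Sparse Sampling [18] shares samples under density-ratio assumptions, which we do not make.

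The closest lower bounds count adaptive batches. Learning a $k$-state automaton with polynomially many queries per batch takes $\Omega(k/\log k)$ batches [3]. Batch lower bounds are also known for reinforcement learning with linear features [12, 13]. We count the sequential steps inside each rollout as well, and this is where the superlinear exponents arise. We know of no earlier trade-off of this kind for planning.

Several ingredients are borrowed. Random landmarks shorten paths in parallel graph search [20]. Our schedule uses the indexing of Fenwick trees [9] and resembles checkpointing in automatic differentiation [10]. The thresholds $n^{r/(r+1)}$, and the idea that one unexplored stage hides a chain of permutations, come from key-alternating ciphers [7, 15]. Precomputation against a single iterated function is studied in [16]. Our hard instance is a combination lock, disguised by the moment-matching method of Raskhodnikova et al. [19].

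## 3 MCVI with Checkpoints

### 3.1 Value Tables

Fix integers $r,L\ge1$, and let $m=\lfloor L^{1/r}\rfloor+1$. We build a policy graph with nodes $(j,b)$ for $0\le j\le L$ and $b\in B$. Edges lead from layer $j$ to layer $j-1$, and layer 0 follows a default policy. Let $\alpha_v(s)$ be the expected discounted reward collected from node $v$ and state $s$ before reaching layer 0.

Write $j$ in base $m$, using $r$ digits. For $j\ge1$, obtain $j^-$ by setting the lowest nonzero digit to zero. Layer $j$ is a *checkpoint* if $m$ divides $j$. In particular, $j^-$ is always a checkpoint.

A *stack* holds a random table $\theta_v:S\to[0,\infty)$ for each checkpoint node $v$. The tables in layer 0 are zero. A *rollout* from $(v,s)$, with $v$ in layer $j\geq1$, simulates the graph for $j-j^-$ steps and arrives at some $(v',s')$. It returns the discounted reward collected plus $\gamma^{j-j^-}\theta_{v'}(s')$.

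Tables are built from lower layers to higher ones. To build the table of $v=(j,b)$, draw $M$ states from $b$, and let $c(s)$ be the number of times that $s$ is drawn. Also draw a uniformly random set of $qn$ states, where $q=\min\{1,M/n\}$. Then set $\theta_v(s)$ to

- the average of $c(s)$ rollouts from $(v,s)$, if $c(s)>0$;
- one rollout from $(v,s)$ divided by $q$, if $c(s)=0$ and $s$ is in the random set;
- zero otherwise.

The samples from $b$ handle states of large probability. The random set handles the rest.

A *probe* of $(v,s)$ returns $\theta_v(s)$ if $v$ is a checkpoint node, and performs a rollout otherwise.

### 3.2 Backup

Algorithm 1 differs from MC-backup [2] in using probes and in capping each group of estimates before averaging. Each layer has its own independent stacks, so the graph cannot adapt to the noise in the stacks that evaluate it.

---

**Algorithm 1** MCVI with checkpoints.

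1. Reserve $N$ stacks for each layer $1,\dots,L$.
2. **for** $j=0,\dots,L-1$ **do**
3. &emsp;If $j>0$ is a checkpoint, build its tables in all stacks reserved for higher layers.
4. &emsp;**for** each $b\in B$, each $a\in A$, and each stack reserved for layer $j+1$, in parallel **do**
5. &emsp;&emsp;Draw $M$ states from $b$ and simulate $a$, obtaining pairs $(s_i',o_i)$. Let $\hat R_a$ be the mean reward and $\hat p_o$ the frequency of $o$.
6. &emsp;&emsp;For each $v$ in layer $j$, let $X_{i,v}$ be a probe of $(v,s_i')$. Set $V_{a,o,v}=\min\{\hat p_o,\ \frac1M\sum_{i:o_i=o}X_{i,v}\}$.
7. &emsp;For each $b$, average $\hat R_a$ and $V_{a,o,v}$ over the $N$ stacks. Give node $(j+1,b)$ the action $a$ and children $(v_o)$ that maximize $\hat R_a+\gamma\sum_oV_{a,o,v_o}$.

---

As in [2], the maximization in line 7 separates over observations.

**Theorem 1.** *Let $B$ be a $\delta$-cover, let $r\ge1$ be an integer, and let $\epsilon,\zeta\in(0,1)$. Set $L=\lceil H\ln(2/\epsilon)\rceil$. For suitable $M$ and $N$, Algorithm 1 uses $O(rL^{1+1/r})$ rounds and*

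$$W=n^{1-1/r}\cdot\mathrm{poly}\big(|A|,|O|,|B|,H,1/\epsilon,\ln(1/\zeta)\big)$$

*simulators. With probability at least $1-\zeta$, its graph satisfies $V^*(b)-V_G(b)\le H\delta+\epsilon$ for all $b\in B$, with $(L,b)$ as the starting node.*

The coverage error does not depend on $r$. For $r=1$ no table is built, and the theorem also holds for continuous $S$.

### 3.3 Analysis

Fix the graph, and generate a stack for it with fresh randomness. Given the stack, let $\rho_v(s)$ be the mean of a rollout from $(v,s)$, and let $\hat\alpha_v(s)$ be the mean of a probe. Put $\mu=q^{-(r-1)}$.

**Lemma 1.** *Given the tables in lower layers, the mean of $\theta_v(s)$ is $\rho_v(s)$. Consequently $\mathrm E\,\hat\alpha_v=\alpha_v$. Every probe has second moment at most $\mu$. For a checkpoint node $v=(j,b)$ with $j>0$,*

$$\mathrm E\,|\langle b,\theta_v-\rho_v\rangle|\le\sqrt{2\mu/M}. \tag{2}$$

*Proof.* Each entry is unbiased for every value of the counts $c$. Induction over layers gives $\mathrm E\,\hat\alpha_v=\alpha_v$.

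Let $d(j)\le r-1$ count the nonzero digits of $j$ other than the last digit. We claim that table entries in layer $j$ have second moment at most $q^{-d(j)}$. A rollout from layer $j$ returns a convex combination of a number in $[0,1]$ and an entry in layer $j^-$. By induction, its second moment is at most $q^{-d(j^-)}$. Averaging does not increase this quantity, and subsampling multiplies it by $1/q$. Since $d(j)=d(j^-)+1$ at a checkpoint, the claim and the bound on probes follow.

For (2), let $\sigma(s)$ be the second moment of a rollout from $(v,s)$ given the lower tables. Then $\mathrm E\,\sigma(s)\le q\mu$. Given those tables and $c$, distinct entries have nonpositive covariance, because rollouts are nonnegative and the random set has fixed size. The variance of entry $s$ is at most

$$\frac{\sigma(s)}{\max\{c(s),q\}}\le\frac{2\sigma(s)}{q\,(c(s)+1)}.$$

The binomial variable $c(s)$ is independent of $\sigma(s)$ and satisfies $\mathrm E[1/(c(s)+1)]\le1/(Mb(s))$. Summing with weights $b(s)^2$ gives $\mathrm E\langle b,\theta_v-\rho_v\rangle^2\le2\mu/M$. □

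A table can be very inaccurate on a belief other than its own. We therefore analyze the surrogate

$$\Phi_v(x)=\mathrm E\min\{1,\langle x,\hat\alpha_v\rangle\},$$

which penalizes a node wherever the tables evaluate it poorly. Since $\hat\alpha_v$ is nonnegative with mean $\alpha_v\le1$,

$$\Phi_v(x)\le\langle x,\alpha_v\rangle,\qquad|\Phi_v(x)-\Phi_v(x')|\le\tfrac12\|x-x'\|_1. \tag{3}$$

For a belief $b$, action $a$, and children $(v_o)$, write $p_o=p(o\mid b,a)$ and $x_o=\tau(b,a,o)$. Define

$$\Psi_b(a,(v_o))=R(b,a)+\gamma\sum_op_o\Phi_{v_o}(x_o).$$

**Lemma 2.** *If $u=(j+1,b)$ has action $a$ and children $(v_o)$, then $\Phi_u(b)\ge\Psi_b(a,(v_o))-\sqrt{2\mu/M}$.*

*Proof.* Let $i=(j+1)^-$. If $j$ is a checkpoint, then $i=j$. Otherwise, adding one in base $m$ shows that $i$ occurs in the sequence $j^-,(j^-)^-,\dots,0$.

By Lemma 1, averaging over a table replaces it with further simulation to the next layer in this sequence. Hence $\langle b,\rho_u\rangle$ is the conditional mean, given the tables in layers at most $i$, of

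$$X=R(b,a)+\gamma\sum_op_o\langle x_o,\hat\alpha_{v_o}\rangle.$$

Jensen's inequality gives $\mathrm E\min\{1,\langle b,\rho_u\rangle\}\ge\mathrm E\min\{1,X\}$. As $R(b,a)\le1-\gamma$,

$$\min\{1,X\}\ge R(b,a)+\gamma\sum_op_o\min\{1,\langle x_o,\hat\alpha_{v_o}\rangle\}.$$

If $j+1$ is not a checkpoint, then $\hat\alpha_u=\rho_u$ and we are done. Otherwise, apply (2). □

*Proof (Theorem 1).* Set

$$\eta=\frac{\epsilon}{10H},\qquad M=\Big\lceil\frac{4|O|\,n^{1-1/r}}{\eta^2}\Big\rceil,\qquad N=\Big\lceil\frac1{\eta^2}\ln\frac{2L|A||B|^{|O|+1}}{\zeta}\Big\rceil.$$

Then $\mu/M\le\eta^2/(4|O|)$, whether or not $M\le n$.

Condition on layers $0,\dots,j$ of the graph. The stacks reserved for layer $j+1$ played no part in choosing these layers, so Lemma 1 applies to them. Fix $b$ and a candidate $(a,(v_o))$. One stack gives it a score $\hat R_a+\gamma\sum_oV_{a,o,v_o}$ in $[0,1]$.

Given the stack, the two arguments of the minimum in line 6 have means $p_o$ and $p_o\langle x_o,\hat\alpha_{v_o}\rangle$. Their expected absolute deviations are at most $\sqrt{p_o/M}$ and $\sqrt{p_o\mu/M}$. The mean score therefore differs from $\Psi_b$ by at most $2\sqrt{|O|\mu/M}\le\eta$.

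By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ all averaged scores in all layers are within $2\eta$ of $\Psi_b$. Line 7 and Lemma 2 then give

$$\Phi_{(j+1,b)}(b)\ge\max\Psi_b-5\eta.$$

Let $e_j=\max_{b\in B}[V^*(b)-\Phi_{(j,b)}(b)]$. Consider the candidate that takes the covered optimal action at $b$ and sends $o$ to $(j,b_o)$, where $b_o\in B$ is within $\delta$ of $x_o$. By (1) and (3), it has $\Psi_b\ge V^*(b)-\gamma(e_j+\delta)$. Thus $e_{j+1}\le\gamma(e_j+\delta)+5\eta$. Since $e_0\le1$,

$$e_L\le\gamma^L+H\delta+5H\eta\le H\delta+\epsilon.$$

Rewards are nonnegative, so (3) turns this into the required bound on the value.

It remains to count calls. The backups in one layer take at most $m+1$ rounds. For $1\le i<r$, at most $L/m^i$ layers are divisible by $m^i$ but not by $m^{i+1}$. Each such layer builds its tables in at most $m^{i+1}$ rounds. The total is at most $(rm+1)L$ rounds, and no round has more than $NM|B|(2L+|A||B|)$ calls. □

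## 4 Lower Bound

The next theorem shows that extra simulators help very little until the next value of $r$ becomes affordable.

**Theorem 2.** *For every integer $r\ge1$, there are constants $C,c>0$ with the following property. Let $H\ge2$, $W\ge1$, and $n$ be integers, and let $\delta\in(0,1)$. Suppose that*

$$W\le n^{r/(r+1)}(\delta/H)^C,\qquad H\ge C\log_2(WH). \tag{4}$$

*There is a distribution over deterministic POMDPs with $n$ states, two actions, one observation, and $\gamma=1-1/H$. Each has $V^*(b_0)\ge1/5$ and the same $\delta$-cover of $H+1$ known beliefs. Every planner with $W$ simulators and at most*

$$cH\big(H/\log_2(WH)\big)^{1/r}$$

*rounds outputs a policy of value zero with probability at least $0.9$.*

**Corollary 1.** *Fix $r$ and $\beta$ with $1-1/r<\beta<1-1/(r+1)$. Let $W=\lfloor n^\beta\rfloor$. Suppose that $H,|A|,|O|,|B|$ are $n^{o(1)}$, that $H/\log n\to\infty$, and that $|A|\ge2$ and $|B|>H$. Given a $1/(20H)$-cover, the worst-case number of rounds needed for loss at most $0.1$ with probability at least $0.9$ is*

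$$O(H^{1+1/r})\quad\text{and}\quad\Omega\big(H^{1+1/r}/(\log n)^{1/r}\big).$$

This follows from Theorem 1 with $\epsilon=1/20$ and from Theorem 2. Below, constants in $O(\cdot)$ may depend on $r$.

### 4.1 Two Maps That Look Alike

We need a near-bijection that is hard to distinguish from a map with a small image. The *profile* of a map $[\nu]\to[\nu]$ is the multiset of its in-degrees.

Put $\Lambda=\lceil40H/\delta\rceil$ and $\Delta=\Lambda^r$. For $0\le j\le r$, define

$$\omega_j=\prod_{0\le i\le r,\ i\ne j}|\Lambda^j-\Lambda^i|^{-1}.$$

The divided-difference formula gives

$$\sum_j(-1)^j\omega_jf(\Lambda^j)=0\quad\text{for every polynomial $f$ of degree less than $r$}. \tag{5}$$

In particular, the even and odd weights have the same sum $\Omega$.

Profile $P_0$ has $\nu\omega_j/(\Omega\Lambda^j)$ points of in-degree $\Lambda^j$ for each even $j$. Profile $P_1$ is defined in the same way for odd $j$. All other points have in-degree zero. These counts are integers when $\nu$ is a multiple of a certain integer of size $\Lambda^{O(1)}$. Take the largest such $\nu$ with $(H+1)\nu\le n$. For large $C$, condition (4) gives $\nu\ge n/(4H)$.

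For $j\ge1$,

$$\frac{\omega_j}{\omega_0}=\prod_{i\ge1,\ i\ne j}\frac{\Lambda^i-1}{|\Lambda^j-\Lambda^i|}\le\Lambda^{-j(j-1)/2}\prod_{k\ge1}(1-\Lambda^{-k})^{-2}\le2\Lambda^{-j(j-1)/2}.$$

Thus all but at most $3\nu/\Lambda$ points have in-degree one in $P_0$. The image under $P_1$ has between $\nu/\Delta$ and $\nu/\Lambda$ points. Applying (5) to $f(d)=\binom di/d$ shows that both profiles have the same value of $\sum_y\binom{d_y}i$ for $1\le i\le r$, where $d_y$ is the in-degree of $y$.

**Lemma 3.** *Suppose that $4\Delta Q\le\nu$. The transcripts of $Q$ adaptive queries to uniformly random maps with profiles $P_0$ and $P_1$ have total variation distance at most*

$$\epsilon_0=O\big(\Delta Q/\nu+\nu(4\Delta Q/\nu)^{r+1}+e^{-Q/4}\big).$$

*Proof.* By symmetry, we may query distinct arguments in random order. Select each argument independently with probability $p=2Q/\nu$. At least $Q$ are selected except with probability $e^{-Q/4}$. Also by symmetry, it suffices to compare the numbers of targets hit exactly $k$ times, for $k\ge1$.

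Among targets of a given degree, the number hit is binomial with success probability at most $p\Delta$. Their multiplicities are independent and identically distributed. A binomial variable with success probability $p'$ is within distance $p'$ of the Poisson variable with the same mean [4]. So, at total cost $(r+1)p\Delta$, the counts under both profiles become independent Poisson variables, with means

$$\sum_y\binom{d_y}kp^k(1-p)^{d_y-k}=\sum_{i\ge k}(-1)^{i-k}\binom ikp^i\sum_y\binom{d_y}i.$$

The terms with $i\le r$ agree. The absolute differences of the means therefore sum to at most $\sum_{i>r}\nu(2p\Delta)^i/i!\le\nu(2p\Delta)^{r+1}$. This bounds the distance between the Poisson vectors. □

### 4.2 The Lock

The states are $(h,x)$, with *level* $0\le h\le H$ and *thread* $x\in[\nu]$. Any remaining states are unreachable and pay nothing. Each level $h\ge1$ has a *right* action, chosen uniformly and independently. These choices form the *secret*. Both actions lead to level $h-1$, and are generated independently for each $h$ as follows.

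*Right action.* Assign the degrees of $P_0$ randomly to threads, and let $J_h$ be the set of threads whose degree is not one. For $x\notin J_h$, send $(h,x)$ to $(h-1,x)$. Regard a target of degree $d$ as having $d$ slots. The targets in $J_h$ have $|J_h|$ slots in total. Match the sources in $J_h$ randomly to these slots.

*Wrong action.* Assign the degrees of $P_1$ randomly to threads, and match all sources randomly to the slots. Let $I_h$ be the image.

A thread is *killed at $h$* if it belongs to $J_h\cup I_h$. Level 0 is absorbing. Its states pay $1-\gamma$ per step if their thread is never killed, and all other rewards are zero. Finally, the planner sees states only through *names*, given by an independent uniform permutation $\sigma_h$ on each level.

Let $B$ consist of the uniform beliefs on the levels, with $b_0$ on level $H$. At most $4H\nu/\Lambda\le\nu/10$ threads are killed, so following the secret earns at least $0.9\gamma^H\ge1/5$. A wrong action leads to a killed thread, and no action leads from a killed thread to an unkilled one. Any sequence with a wrong action therefore earns zero.

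It follows that the right action is optimal at each belief in $B$. Its successor is within $6/\Lambda\le\delta$ of the next uniform belief, so $B$ is a $\delta$-cover.

**In terms of names, the $2H$ maps are independent and uniform with their respective profiles.** This is immediate for the wrong maps. The right map at level $h$ has a law invariant under conjugation, so we can write it as $\pi_hf_h\pi_h^{-1}$ with an independent uniform permutation $\pi_h$. In names it becomes $(\sigma_{h-1}\pi_h)f_h(\sigma_h\pi_h)^{-1}$. The permutations $\sigma_0\pi_1,\sigma_1\pi_1,\sigma_1\pi_2,\sigma_2\pi_2,\dots$ are independent and uniform, because each contains a new uniform factor.

### 4.3 Opening the Lock

The planner can learn a part of the secret only by connecting it to the rewards. With $W\ll n^{r/(r+1)}$, coincidences can join $r$ separately simulated pieces of a thread, but not $r+1$. The proof turns this restriction into a bound on time.

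*Proof (Theorem 2).* Set

$$Q=2WH^2,\qquad g=\lceil\log_2(100HQ)\rceil,\qquad k=\lfloor(H/2g)^{1/r}\rfloor-2.$$

For every integer $w$, let $h_w=\lceil H/2\rceil+wg$ and $t_w=kgw$. *Window $w$* consists of the transitions from level $h_w$ to level $h_{w-1}$. Let $w^*$ be the largest $w$ with $h_w\le H$.

For large $C$ and small $c$, we have $k\ge1$ and

$$cH(H/\log_2(WH))^{1/r}\le t_{w^*}\le H^2.$$

We allow the planner $t_{w^*}$ rounds. It makes at most $Q/2$ calls and sees at most $Q$ states.

**Entries.** Sampling from $B$ reveals nothing, since its beliefs are known. Give the planner a *pool* of $Q$ distinct random states on each level. We may assume that it calls the simulator only on pool states and states returned earlier. Indeed, a name it has not seen denotes a uniformly random unseen state, for which it can substitute the next unseen pool state.

For each of the two random matchings at a level, draw a random ordering of the slots in advance. Give the $i$th distinct source queried the $i$th slot. This preserves the law of the interaction.

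Call a state an *entry* if it is in a pool or owns one of the first $Q$ slots of an ordering. Each level has at most $3Q$ entries. Every state seen is an entry or is reached by a right action along its own thread.

**Progress events.** An explored path across a window is *clean* if each state after the first has exactly one explored incoming edge. A clean path is determined by its endpoint, so each window has at most $Q/2$ of them.

Let $F_w$ be the event that, after round $t_w$, some clean path across window $w$ agrees with the secret. In $F_{w^*}$, also include the event that the output agrees with the secret on window $w^*$. If $F_{w^*}$ fails, the output has value zero.

**Blocks.** Fix $1\le w\le w^*$. Define $s_1=1$ and $s_{i+1}=(k+1)s_i+1$. Put $\ell_i=h_{w-s_i}$ for $1\le i\le r$, and $\ell_{r+1}=0$. Since $s_{r+1}\le(k+2)^r\le H/2g$,

$$\ell_i-\ell_{i+1}\ge g+kgs_i\qquad(1\le i\le r). \tag{6}$$

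Block 0 contains the transitions from level $H$ to level $\ell_1$ and the entries on all these levels. It includes window $w$. For $i\ge1$, block $i$ contains the transitions from $\ell_i$ to $\ell_{i+1}$ and the entries on levels $\ell_i-1,\dots,\ell_{i+1}$.

Let $D_i$ be the set of threads with an entry in block $i$, and let $U_i$ be its complement. Then $|D_i|\le\kappa\nu$, where $\kappa=3Q(H+1)/\nu$. For large $C$, (4) ensures that $\kappa\le1/(2\Delta)$ and $4\Delta Q\le\nu$.

A *crossing* occurs when the planner sees $(\ell_{i+1},x)$ with $x\in U_i$ and $i\ge1$. To do so, it must follow thread $x$ from level $\ell_i$, at one level per round at most.

Suppose that a crossing occurs by round $t_w$. By (6), the state $(\ell_i-g,x)$ was seen by round $t_{w-s_i}$. This state is not an entry, so $w-s_i\ge1$. The path along $x$ across window $w-s_i$ is clean and agrees with the secret. Hence

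$$\text{a crossing by round }t_w\text{ implies }F_{w'}\text{ for some }1\le w'<w. \tag{7}$$

**Separating the rewards from block 0.** The blocks are independent, and each has a law invariant under renumbering threads. We may therefore generate them on separate copies of $[\nu]$, and join block $i-1$ to block $i$ by an independent uniform bijection $\phi_i$. Attach the names on level $\ell_i$ to the copy for block $i$.

Let $\mathcal G$ consist of the secret, the planner's coins, all block data and names, and the restrictions of $\phi_i$ to $D_{i-1}$. Given $\mathcal G$, the restrictions to $U_{i-1}$ are independent uniform bijections onto the remaining threads. For $x\in D_r$, let $Y_x$ indicate that its thread is never killed. Up to the first crossing, the interaction is determined by $(\mathcal G,Y)$.

For $x\in D_r$, let $j(x)$ be the least $j$ such that its thread has an entry in each of the blocks $j,\dots,r$. This index is determined by $\mathcal G$. The probability that some $j(x)$ equals zero is at most $\nu\kappa^{r+1}$.

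If $j(x)=j\ge1$, write $Y_x=K_xZ_x$. Here $K_x$ indicates that the thread is not killed in blocks $j,\dots,r$, and is determined by $\mathcal G$. The factor $Z_x$ indicates that it is not killed in blocks $0,\dots,j-1$.

Let $\hat p_j$ be the fraction of threads in $U_{j-1}$ that are not killed in blocks $0,\dots,j-1$, and let $p_j=\mathrm E\,\hat p_j$. We have $|U_{j-1}|\ge\nu/2$. At most $\nu/10$ threads are killed in total, and at least $\nu/\Delta-\kappa\nu$ threads of $U_{j-1}$ are killed in block $j-1$. Thus

$$4/5\le\hat p_j\le1-1/(2\Delta).$$

In the original thread coordinates, $\hat p_j$ depends on $O(H)$ independent uniform permutations: the degree assignments, slot orderings, and pool orderings. A transposition in one of them changes the status of at most two threads, and so changes $\hat p_j$ by $O(1/\nu)$. Exposing the permutations one value at a time gives a martingale with $O(H\nu)$ increments of size $O(1/\nu)$. Therefore

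$$\mathrm E\,|\hat p_j-p_j|=O(\sqrt{H/\nu}). \tag{8}$$

Now condition on $\mathcal G,\phi_1,\dots,\phi_{j-1}$. This determines $\hat p_j$ and every $Z_x$ with $1\le j(x)<j$. The bits $Z_x$ with $j(x)=j$ form a sample without replacement, of size at most $\kappa\nu$, from $U_{j-1}$.

For a two-color urn with $u$ balls, samples of size $s$ with and without replacement have total variation distance at most $4s/u$ [8]. Together with Pinsker's inequality, this places our bits within

$$8\kappa+|\hat p_j-p_j|\sqrt{\frac{\kappa\nu}{p_j(1-p_j)}}$$

of independent Bernoulli($p_j$) bits.

Define $\tilde Y$ by replacing each $Z_x$ with such a bit. When $j(x)=0$, use the formula for $j(x)=1$. Summing over $j$ and applying (8) shows that $(\mathcal G,Y)$ and $(\mathcal G,\tilde Y)$ have total variation distance at most

$$\epsilon_1=O\big(\nu\kappa^{r+1}+\sqrt{\kappa H\Delta}\big). \tag{9}$$

Note that $\tilde Y$ depends only on blocks $1,\dots,r$, the bijections $\phi_2,\dots,\phi_r$, and fresh coins.

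**Hiding window $w$.** Consider a modified simulator with the same transitions. It uses $\tilde Y$ for the rewards on $D_r$ and pays zero on $U_r$. The event "$F_w$ and no crossing by round $t_w$" is a function of $(\mathcal G,Y)$, so this modification changes its probability by at most $\epsilon_1$.

In the modified simulator, the transitions below level $\ell_1$ and the rewards are independent of block 0 as expressed in names. This is because $\phi_1$ is uniform and does not enter $\tilde Y$. Block 0 itself consists of independent uniform maps and pools.

Replace the $g$ right maps in window $w$ by maps with profile $P_1$. Lemma 3 shows that this changes the transcript by at most $g\epsilon_0$. The transcript is now independent of the secret on that window. There are at most $Q$ candidates among the clean paths and the output, and each agrees with the secret with probability $2^{-g}$. Hence, for the true simulator,

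$$\Pr(F_w\text{ and no crossing by }t_w)\le\epsilon_1+g\epsilon_0+Q2^{-g}.$$

By (7), the first event $F_w$ to occur has no crossing. Therefore

$$\Pr\Big(\bigcup_wF_w\Big)\le H\epsilon_1+H^2\epsilon_0+0.01.$$

Condition (4) gives $\kappa=O\big(H^4n^{-1/(r+1)}(\delta/H)^C\big)$. Every term of $\epsilon_0$ and $\epsilon_1$ is thus at most $(H/\delta)^{O(1)-C/2}$, apart from a multiple of $e^{-Q/4}\le e^{-H^2/2}$. Also $H\ge C$. For sufficiently large $C$, the total is below $0.1$. □

### 4.4 Discussion

The lower bound applies to continuous state spaces. Identify each state with a cell of a grid, and draw the successor uniformly from the target cell. A call to this model can be answered with one call to the finite model. Taking $r=1$, a cube of dimension $O(\log(WH))$ already forces $\Omega(H^2/\log(WH))$ rounds under the second condition in (4). The cover is exact in this case, because $P_0$ is the profile of a bijection.

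Theorem 2 covers only the successors of optimal actions. The quadratic bound holds under the stronger requirement that every action be covered exactly.

**Proposition 1.** *Suppose that $H\ge2$, that $H\ge C\log_2(WH)$, and that $n$ is sufficiently large in terms of $W$ and $H$. The round bound of Theorem 2 with $r=1$ holds for a family of stochastic POMDPs in which $B$ has $2H+2$ beliefs, is given by samplers, and contains every successor of each of its beliefs.*

*Proof.* Split each level randomly into equal live and dead halves. The right action sends a live state to a uniformly random live state on the next level. Every other transition above level 0 leads to a uniformly random dead state. Only the live states on level 0 pay. Let $B$ contain the uniform beliefs on all the halves, with $b_0$ on the live half of level $H$.

As $n\to\infty$, the interaction converges in total variation to one in which sampled states are always new. States that the planner names on its own are live independently with probability $1/2$. The explored graph above level 0 is then a forest. A path pays exactly when its root is live and its actions agree with the secret.

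Use the windows and events above with $r=1$, so that $kg<H/2$. Suppose that a paying path starts above level $h_{w-1}$ and is completed by round $t_w$. This is impossible for $w=1$. For $w>1$, the path crossed window $w-1$ by round $t_w-H/2\le t_{w-1}$, so $F_{w-1}$ holds.

Unless an earlier event occurs, the transcript through round $t_w$ therefore equals that of a simulator which pays nothing on paths starting above $h_{w-1}$. That transcript is independent of the secret on window $w$. The union bound gives $\Pr(\bigcup_wF_w)\le HQ2^{-g}+o(1)<0.1$. □

Two restrictions deserve mention. First, we do not claim the whole staircase for exact covers. When $\delta=0$, closeness testing can match successors to points of $B$ using about $n^{2/3}$ samples and no rollouts [5]. Second, Algorithm 1 saves rounds by spending more calls. For $r\ge2$ it needs a finite state model, because its tables rely on trajectories reaching identical states.

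## 5 Conclusion

MCVI avoids a grid by recomputing values through simulation. With an approximate cover of the optimal successors and $H$ large compared with $\log n$, the resulting quadratic delay is unavoidable, up to a logarithm, until the number of simulators approaches $\sqrt n$. Beyond that point, sparse value tables give the exponents $3/2,4/3,\dots$, and no planner achieves a smaller exponent in the worst case.

A factor of $(\log n)^{1/r}$ remains between our bounds. It is also open whether the lower bounds for $r\ge2$ hold when every action is approximately covered. Finally, our tables use uniformly sampled states, and a simulator that can restart only from visited states may have a different trade-off.
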